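# The Under-Coverage Bias of Nonlinear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile functions learned with the pinball loss tend to cover less often than their nominal level $\alpha$. Bai, Mei, Wang and Xiong explained this for the Gaussian linear model, where the deficit is about $(\alpha-1/2)d/n$, and left the nonlinear case open. We prove that for nonlinear models the deficit is
$$(\alpha-1/2)\cdot \mathrm{df}/n,$$
where $\mathrm{df}$ is the number of degrees of freedom of the fit in the sense of Stein. The model may be non-convex, non-smooth, infinite-dimensional, penalized and misspecified. We require a free intercept, an entropy bound, and an estimation error that is small and has no spikes. Examples include Lipschitz ReLU networks, Hölder classes and best subset selection.

Rounding makes the formula false already for a sample quantile, so some averaging is necessary. We prove it at every level when a vanishing fraction of the observations is randomly down-weighted. For the unmodified estimator with additive noise, we prove it on average over a shrinking window of levels. At a fixed level, the coefficient averaged over sample sizes lies between $3\alpha/2-1$ and $\alpha/2$, and both bounds can be attained.

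## 1 Introduction

A common way to report the uncertainty of a prediction is to learn a conditional quantile of the label. The learned function is judged by its *coverage*, the probability that it lies above a new label. Quantile regression [17] often falls short of its target coverage, and the shortfall can be substantial for neural networks [22].

Bai, Mei, Wang and Xiong [1] showed that this bias is present even in a well-specified linear model. With Gaussian inputs and a small limiting ratio $d/n$, the coverage is approximately $\alpha-(\alpha-1/2)d/n$ for any smooth noise density. In their real-data experiments, however, linear models are nearly calibrated. The large deficits occur for neural networks and grow with capacity. Their proof uses a Gaussian comparison theorem for convex linear problems, and they list nonlinear quantile regression as an open direction.

This paper determines the sign and the size of the bias for general function classes. Our contributions are the following.

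- *We prove a coverage law for general penalized quantile regression* (Section 3). The deficit is $(\alpha-1/2)\,\mathrm{df}/n$ up to an explicit finite-sample remainder. The noise may be heteroscedastic and the model misspecified. This version down-weights a vanishing fraction of the sample at random.
- *We prove under-coverage for the unmodified estimator* (Section 4). With additive noise, the same law holds on average over a short window of levels. At a fixed level we give bounds on average over sample sizes. At $\alpha=0.9$ these give under-coverage whenever the conditional density at the quantile varies across inputs by a factor less than 36.
- *We verify the assumptions for three nonlinear models* (Section 5). For $s$-smooth functions of $d$ variables the deficit has order $n^{-2s/(2s+d)}$. For best subset selection of $k$ out of $d$ variables it is at least of order $k\log(ed/k)/n$. For Lipschitz ReLU networks the law requires no identifiability of the parameters.
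- *Our proofs never expand the estimator* (Section 6). They combine an exact identity for the coverage with an orthogonality property of empirical risk minimizers that does not need convexity.

### 1.1 Related work

**Coverage of linear quantile regression.** After [1], Gibbs and Candès [9] studied coverage in the proportional regime. Gibbs, Cherian and Candès [10, 11] connected coverage to the dual variables of the convex program and developed corrections. Finite-sample guarantees for linear classes appear in [5, 14]. Franguridi, Gafarov and Wüthrich [7] computed the $O(1/n)$ bias of linear quantile estimators in fixed dimension, including terms caused by discreteness. These works concern predictors that are linear in their parameters.

**Nonlinear quantile regression.** Risk bounds are known for kernel methods [24, 25] and for ReLU networks [21]. They control the size of the coverage error but not its sign. We know of no earlier result giving the sign or the leading constant of the coverage bias for a non-convex function class.

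**Degrees of freedom and optimism.** Our notion of degrees of freedom is that of Stein, Efron and Ye [23, 6, 29]. For kernel quantile regression it counts interpolated observations [18]. For model search it can exceed the number of fitted parameters [26]. Giessing and He [8] studied the optimism of linear quantile regression. Watanabe's equations of state [28], which relate training and test errors in singular parametric models, are similar in spirit to our results.

**Universality.** Lemma A.2 uses the soft-max Lindeberg method of Chatterjee [3]. Chernozhukov, Chetverikov and Kato [4] give related approximations for non-centered suprema. Passing from optimal values to optimizers by perturbing the objective is also an established device [12, 20]. We use these tools to reach a second-order quantity, the coverage bias.

## 2 Preliminaries

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with inputs in an arbitrary measurable space and real labels. Let $q_\alpha(x)$ be the conditional $\alpha$-quantile. The pinball loss and its risk are
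$$\ell(t)=\ell^\alpha(t)=t\,(\alpha-\mathbf 1\{t\le0\}),\qquad R(f)=\mathbb E\,\ell(y-f(x)).$$

**Quantile regression.** Let $\Omega$ be any map from functions to $[0,\infty]$ that is finite somewhere and satisfies $\Omega(f+b)=\Omega(f)$ for constants $b$. We study
$$\hat f\in\arg\min_f\ \sum_{i=1}^n w_i\,\ell(y_i-f(x_i))+\Omega(f).\tag{1}$$
Minimization over a class $\mathcal F$ is the case where $\Omega=0$ on $\mathcal F$ and $\Omega=\infty$ elsewhere. We assume that minimizers exist and are selected measurably in the data and in $\alpha$. The selection is otherwise arbitrary.

The weights are i.i.d. and independent of the data. Each equals 1 with probability $1-\delta$ and is uniform on $(0,1)$ otherwise. Thus $\delta=0$ is ordinary quantile regression.

Write $P$ and $P_n$ for the population and empirical means over $Z=(x,y,w)$, with $\hat f$ held fixed under $P$. Write $\|\cdot\|_2$ for the $L_2(P)$ norm of a function.

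**Coverage and generalization gap.** Let $\mathrm{Coverage}(f)=\mathbb P(y\le f(x))$, and define
$$\mathrm{Cvg}=\mathbb E\,\mathrm{Coverage}(\hat f),\qquad \mathrm{Gap}=\mathbb E\big[(P-P_n)\,w\,\ell(y-\hat f(x))\big].$$

**Degrees of freedom.** Let $\phi(y|x)$ be the conditional density and $S=-\partial_y\log\phi(y|x)$ its score. Define
$$\mathrm{df}=\sum_{i=1}^n\mathbb E\big[S_i\,\hat f(x_i)\big].$$
Integration by parts identifies this with $\sum_i\mathbb E[\partial\hat f(x_i)/\partial y_i]$, where jumps of the fit are included in the derivative. For Gaussian noise it is the usual covariance definition. For linear quantile regression with an intercept and $d$ continuously distributed inputs, it equals $d+1$.

## 3 Nonlinear quantile regression exhibits under-coverage

Fix $K\ge2$ and $\gamma\in(0,2)$, and let $\alpha\in[1/K,1-1/K]$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $\gamma$.

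**Assumption A (Regular labels).** We have $\mathbb Ey^2<\infty$. The density $\phi(\cdot|x)$ is absolutely continuous, and $\mathbb E[e^{S^2/K^2}\mid x]\le2$.

This includes Gaussian and logistic noise, and Student noise with finite variance. The scale may depend on $x$ as long as it is bounded below.

Let $\|g\|_{\rm sg}=\inf\{t>0:Pe^{g^2/t^2}\le2\}$ be the sub-Gaussian norm. Let $N(u,\mathcal G)$ be the smallest size of a $u$-net of $\mathcal G$ in this norm.

**Assumption B (Small error without spikes).** There are a function $f_\circ\in L_2$, a deterministic set $\mathcal G$ of functions, and numbers $n^{-1/2}\le r\le\rho<1$ with the following properties.

(a) Every $g\in\mathcal G$ satisfies $P[g^2e^{g^2/\rho^2}]\le r^2$ and $|R(f_\circ+g)-R(f_\circ)|\le Kr^2$.

(b) $\log N(\eta r,\mathcal G)\le Knr^2\eta^{-\gamma}$ for $0<\eta\le1$.

(c) The error $\hat g=\hat f-f_\circ$ satisfies $\mathbb E\big[(1+P_n\hat g^2+P\hat g^2)\mathbf 1\{\hat g\notin\mathcal G\}\big]\le r^6$.

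We also require separability: $\mathcal G$ has a countable subset from which each element can be approached both pointwise and in $\|\cdot\|_{\rm sg}$.

The function $f_\circ$ is the target of the estimator and need not equal $q_\alpha$. The number $r$ is the estimation rate supplied by an entropy bound. The number $\rho$ limits spikes. The first condition in (a) holds if $\|g\|_\infty\le\rho$ and $\|g\|_2\le r/2$. It also holds with $\rho=r$ if $\|g\|_{\rm sg}\le cr$.

Our main terms live on the scale $r^2$. Our remainders are expressed through
$$\Delta=\rho^{(2-\gamma)/32}\,r^2 .$$
We have not tried to optimize the exponent.

**Theorem 1 (Coverage law).** *Suppose Assumptions A and B hold and $\delta\in(0,1]$. Then*
$$\left|\,\alpha-\mathrm{Cvg}-\Big(\alpha-\frac12\Big)\frac{\mathbb Ew^2}{(\mathbb Ew)^2}\cdot\frac{\mathrm{df}}n\right|\le\frac{C\Delta}{\delta}.$$
*In particular, for $\delta=\rho^{(2-\gamma)/64}$,*
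$$\mathrm{Cvg}=\alpha-\Big(\alpha-\frac12\Big)\frac{\mathrm{df}}n+O\big(\rho^{(2-\gamma)/64}r^2\big).$$

The next result gives the sign of the main term. Put $\phi_\circ(x)=\phi(f_\circ(x)|x)$, and let $\phi_-$ and $\phi_+$ be its essential infimum and supremum.

**Proposition 1 (Degrees of freedom measure overfitting).** *Suppose Assumptions A and B hold and $\delta\in[0,1]$.*

*(a) $|\mathrm{df}|/n+|\mathrm{Gap}|\le Cr^2$.*

*(b) $\mathrm{Gap}\ge-C\Delta$ and $\mathrm{df}/n\ge\phi_-\mathrm{Gap}-C\Delta$.*

*(c) If $\delta=0$, $f_\circ=q_\alpha$ and $\phi_\circ$ is constant, then*
$$\frac{\mathrm{df}}n=\frac{\phi_\circ}{\alpha(1-\alpha)}\,\mathrm{Gap}+O(\Delta).$$

*(d) If (1) is minimization over $\mathcal F$ and $f_\circ$ minimizes $R$ over $\mathcal F$, then $\mathrm{Gap}\ge\frac12\mathbb E[R(\hat f)-R(f_\circ)]$.*

**Implications.** The model, the penalty and the data distribution affect the leading bias only through $\mathrm{df}$. For $\alpha>1/2$, the deficit is, up to the remainder, at least $(\alpha-1/2)\phi_-$ times the gap between test and training loss. In the setting of (d), any lower bound on the excess risk therefore gives a lower bound on the under-coverage.

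The theorem also applies to lower quantiles. If the fits at levels $1-\alpha$ and $\alpha$ do not cross, the interval between them has leading deficit $(\alpha-1/2)(\mathrm{df}_\alpha+\mathrm{df}_{1-\alpha})/n$.

**Comparison with the linear theory.** For linear classes the main term agrees with that of [1]. Their theorem gives convergence in probability for the unweighted Gaussian linear model, so it is not a special case of ours. We treat expected coverage, without linearity, convexity, Gaussian inputs or a proportional limit.

**Spikes can reverse the sign.** Few parameters alone do not imply under-coverage. Let $x$ be atomless and $y$ be continuously distributed, and take $\delta=0$ and
$$\mathcal F=\Big\{b-\sum_{j\le k}c_j\mathbf 1_{\{v_j\}}:\ b\in\mathbb R,\ c_j\ge0,\ v_j\text{ arbitrary}\Big\}.$$
For any $b$, it is optimal to spend the spikes on the $k$ smallest labels. The fitted $b$ is thus an $\alpha$-quantile of the remaining $n-k$ labels. Hence
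$$\mathrm{Cvg}\ge\frac{k+(n-k)\alpha}{n+1}=\alpha+\frac{(1-\alpha)k-\alpha}{n+1},$$
and the estimator over-covers once $k>\alpha/(1-\alpha)$.

## 4 Under-coverage without random weights

Consider the class of constants with $\delta=0$. The estimator is an order statistic, $\mathrm{df}=1$, and for the lower sample quantile
$$(n+1)(\alpha-\mathrm{Cvg})=\alpha-(\lceil n\alpha\rceil-n\alpha).\tag{2}$$
The right side oscillates between $\alpha-1$ and $\alpha$. A general theorem for the unweighted estimator therefore cannot hold at every pair $(n,\alpha)$. We average over each variable in turn.

### 4.1 Averaging over nearby levels

**Theorem 2 (Coverage law for the unmodified estimator).** *Let $\delta=0$ and $y=\mu(x)+z$. Suppose $z$ is independent of $x$, with quantiles $z_\alpha$ and a density $\phi$ satisfying $|\phi'|,|\phi''|\le K$. Let $I$ be an interval of levels on which $\phi(z_\alpha)\ge1/K$. Suppose Assumptions A and B hold for every $\alpha\in I$, with $f_\circ=q_\alpha$ and the same $\Omega,\mathcal G,r,\rho$. Then*
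$$\left|\frac1{|I|}\int_I\Big[\alpha-\mathrm{Cvg}(\alpha)-\Big(\alpha-\frac12\Big)\frac{\mathrm{df}(\alpha)}n\Big]d\alpha\right|\le\frac{C\Delta}{|I|}.$$

The remainder is $o(r^2)$ even when $|I|$ tends to zero as a small power of $\rho$.

### 4.2 A fixed level

**Theorem 3 (Under-coverage at a fixed level).** *Let $\delta=0$ and $\alpha>1/2$. Suppose Assumptions A and B hold at every sample size $N\in[n,2n]$, with $f_\circ=q_\alpha$ and the same $\Omega,\mathcal G,r,\rho$. Suppose also that $\sup_{g\in\mathcal G}\|g\|_\infty\le\rho\le(1-\alpha)/(2K)$. For $1\le L\le n$, let $\operatorname{avg}$ denote the average over $N=n,\dots,n+L-1$, and put $e=Cn\Delta/L$. Then*
$$\Big[\alpha\big(\alpha-\tfrac12\big)\phi_--(1-\alpha)^2\phi_+\Big]\operatorname{avg}\mathrm{Gap}_N-e\ \le\ \alpha(1-\alpha)\operatorname{avg}(\alpha-\mathrm{Cvg}_N)\ \le\ \frac{\alpha\phi_+}2\operatorname{avg}\mathrm{Gap}_N+e.$$
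*If $\phi_\circ$ is constant, then*
$$\Big(\frac{3\alpha}2-1\Big)\operatorname{avg}\frac{\mathrm{df}_N}N-e\ \le\ \operatorname{avg}(\alpha-\mathrm{Cvg}_N)\ \le\ \frac\alpha2\operatorname{avg}\frac{\mathrm{df}_N}N+e.\tag{3}$$

The coefficients in (3) are $\alpha-\frac12\pm\frac{1-\alpha}2$. Both are positive for $\alpha>2/3$, and at $\alpha=0.9$ they are $0.35$ and $0.45$. With heteroscedastic noise, the lower coefficient is positive if $\phi_+/\phi_-<36$ at $\alpha=0.9$, and if $\phi_+/\phi_-<171$ at $\alpha=0.95$.

**Sharpness.** Both constants in (3) are attained when $\alpha=1-1/j$ for an integer $j\ge3$. Over a period of $j$ sample sizes, the right side of (2) averages to $\alpha/2$. Choosing the upper sample quantile replaces $\lceil n\alpha\rceil$ by $\lfloor n\alpha\rfloor+1$, and the average becomes $3\alpha/2-1$.

## 5 Examples

We consider minimization over $\mathcal F=\mathbb R+\mathcal H$ in three settings. In the first two, $x$ has a density with values in $[1/K,K]$ on $[0,1]^d$, and constants may also depend on $d$ and $s$.

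- **Networks.** $\mathcal H$ consists of the $K$-Lipschitz functions computed by a ReLU architecture of depth $D$ with $p$ parameters in $[-n,n]$. Put $r_n^2=pD\log n/n$.
- **Smooth functions.** $\mathcal H$ is the Hölder ball $\{\|h\|_{C^s}\le K\}$, with $s\ge1$ and $s>d/2$. Put $r_n^2=n^{-2s/(2s+d)}$.
- **Best subset.** The input $x\in\mathbb R^d$ is centered, isotropic and $K$-sub-Gaussian. For $1\le k\le d$, take $\mathcal H=\{\beta^\top x:\|\beta\|_0\le k,\ \|\beta\|_2\le n\}$. Put $r_n^2=(k\log(ed/k)+\log n)/n$.

**Corollary 1.** *Suppose Assumption A holds, $q_\alpha\in\mathcal F$ and $\mathbb E(y-q_\alpha(x))^4\le K$. Suppose $\phi(t|x)\ge1/K$ for $|t-q_\alpha(x)|\le1/K$, and $r_n\le c$. Then Assumption B holds for every $\delta\in[0,1]$ and every sample size in $[n,2n]$, with $f_\circ=q_\alpha$, $r\le Cr_n$ and $\rho\le Cr_n^{c}$. In the first two settings we also have $\sup_{\mathcal G}\|g\|_\infty\le\rho$. Moreover:*

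| Setting | Degrees of freedom |
|---|---|
| Any architecture with $pD\le n^c$ | $1\lesssim\mathrm{df}\lesssim pD\log n$ |
| Two layers of width $k\le n^{1/3}$, with $q_\alpha$ a $K/2$-Lipschitz network of width at most $k/2$ | $k\lesssim\mathrm{df}\lesssim k\log n$ |
| Smooth functions, with $\Vert q_\alpha\Vert_{C^s}\le K/2$ | $\mathrm{df}\asymp n^{d/(2s+d)}$ |
| Best subset, with a true slope of norm at most $n/2$ that is $k/2$-sparse (or with $k=d$) | $k\log\frac{ed}k\lesssim\mathrm{df}\lesssim k\log\frac{ed}k+\log n$ |

*In every row, $\Delta\le Cr_n^c\,\mathrm{df}/n$. Taking $\delta=r_n^{c/2}$ therefore gives*
$$\alpha-\mathrm{Cvg}=\big(\alpha-\tfrac12+O(r_n^{c/2})\big)\,\frac{\mathrm{df}}n .$$

In these examples the remainder is thus negligible relative to the bias itself. The last row shows that the search over subsets costs coverage. The selected model has $k+1$ parameters, but its deficit is larger than $k/n$ by a factor of order at least $\log(ed/k)$.

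## 6 Proof overview

Let $\varepsilon=y-f_\circ(x)$ and $\psi=\alpha-\mathbf 1\{\varepsilon\le0\}$.

**An exact identity.** The optimal value of (1) does not change when all labels are shifted together. We differentiate this symmetry, integrate by parts in each label, and write the contribution of an observation as an integral over its weight. For an explicit function $\omega$, this gives
$$(\mathbb Ew)(\alpha-\mathrm{Cvg})=\mathbb E\big[(P-P_n)\,\omega(w)\,S\,\ell(y-\hat f(x))\big].$$
The coverage deficit is exactly a score-weighted generalization gap (Lemma B.1).

**An orthogonality property.** The leading noise in the objective is $(P_n-P)[w\psi g]$. Add to it $h(P_n-P)[mg]$, where $\mathbb E[mw\psi\mid x]=0$. The conditional second moment of the noise changes only by $O(h^2)$. By universality, so does the expected optimal value, up to a small remainder. Evaluating the perturbed objective at $\hat g$ then shows that $\mathbb E(P_n-P)[m\hat g]$ is negligible (Lemma A.3).

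**The constant.** Since $\psi$ takes only two values,
$$\psi^2=(2\alpha-1)\psi+\alpha(1-\alpha).\tag{4}$$
This gives a factor $2\alpha-1$ for every noise distribution. Integration over the weight gives the factor $1/2$.

**Removing the weights.** For Theorems 2 and 3 we vary the level or the sample size instead of a weight. We compute the change in the expected optimal value once directly and once by universality, and equate the answers.

## 7 Conclusion

For accurate models that do not fit spikes, the coverage bias of quantile regression is governed by the degrees of freedom, whether or not the problem is convex. Our results concern global minimizers and expected coverage. They do not describe local minima reached by gradient methods or models close to interpolation. For the unweighted estimator with heteroscedastic noise we obtain bounds, and its exact averaged constant remains open.

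## A Technical tools

### A.1 Notation and basic facts

Assumptions A and B hold throughout Appendices A–C. Write
$$\nu=P_n-P,\qquad \mathcal E=\{\hat g\in\mathcal G\},\qquad \bar{\mathbb E}[X]=\mathbb E[X\mathbf 1_{\mathcal E}],\qquad\theta=\rho^{(2-\gamma)/16}.$$
Then $\Delta=\sqrt\theta\,r^2$ and $r\le\rho\le\rho^{1/8}\le\theta$. For a process $Y$ on $\mathcal G$, put $\|Y\|_*=(\mathbb E\sup_{g\in\mathcal G}Y(g)^2)^{1/2}$. For a function $A(Z,t)$, write $A(g)=A(Z,g(x))$. A *multiplier* is a function $a(Z)$ with $\mathbb E[e^{a^2/C^2}\mid x]\le2$ for a constant $C$.

Assumption A gives $\phi(\cdot|x)\le\mathbb E[|S|\mid x]\le K$. Integration by parts gives, for Lipschitz $H$,
$$\mathbb E[S\,H(y)\mid x]=\mathbb E[H'(y)\mid x],\qquad \mathbb E[S\mid x]=0,\qquad \mathbb E[S\psi\mid x]=\phi_\circ(x).\tag{5}$$

As in [15], decompose the decrease in loss as
$$\xi(Z,t):=\ell(\varepsilon)-\ell(\varepsilon-t)=\psi t+\chi(Z,t).$$
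The remainder $\chi$ is 1-Lipschitz in $t$ and vanishes when $|t|<|\varepsilon|$. Hence $|P\chi(g)|\le2KPg^2$. By Assumption B(a),
$$|P\xi(g)|+|P[\psi g]|\le Cr^2\qquad(g\in\mathcal G).\tag{6}$$

Let $\Lambda\ge0$ be a multiplier and let $t\ge C_0\rho$, with $C_0$ large. Then $2\Lambda|g|/t\le g^2/(2\rho^2)+2\Lambda^2/C_0^2$. Conditioning on $x$ and using B(a) gives
$$\begin{gathered}P\big[(\Lambda g)^2e^{2\Lambda|g|/t}\big]\le Cr^2,\qquad P\big[(|\Lambda g|^3+r^3)e^{2\Lambda|g|/t}\big]\le C\rho r^2,\\ P\big[(\Lambda g)^2e^{2\Lambda|g|/t}\mathbf 1\{|\varepsilon|\le|g|\}\big]\le C\sqrt\rho\,r^2.\end{gathered}\tag{7}$$
The second bound uses $Pe^{g^2/\rho^2}\le1+r^2/\rho^2\le2$. The third uses conditional Cauchy–Schwarz and $\mathbb P(|\varepsilon|\le|g|\mid x)\le2K|g|$.

Let $\mathcal G_0\subset\mathcal G$ be a smallest $\rho^{1/8}r$-net, with nearest-point map $\pi$. Put $T=C_0\rho^{1/4}$. By B(b),
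$$T\,(3+\log|\mathcal G_0|)/n\le C\theta r^2.\tag{8}$$

We use Dudley's inequality in the following form [16, §2.2; 27, §8.1]. Suppose a separable centered process has increments of sub-Gaussian norm at most $M\,d(g,g')$, for a metric $d$ with covering numbers $N_d$. Then, with probability at least $1-2e^{-v^2}$, all its increments over pairs at distance at most $u$ are bounded by
$$CM\Big(\int_0^u\sqrt{1+\log N_d(t)}\,dt+uv\Big).$$

### A.2 Maximal inequalities

**Lemma A.1.** *Let $\Lambda\ge0$ be a multiplier. Let $A(Z,t)$ be $\Lambda$-Lipschitz in $t$, with $A(Z,0)=0$. Then:*

*(i) $\|\nu[A(g)-A(\pi g)]\|_*\le C\theta r^2$.*

*(ii) $\|\nu A(g)\|_*\le Cr^2$.*

*(iii) If $A(Z,t)=0$ whenever $|t|<|\varepsilon|$, then $\|\nu A(g)\|_*\le C\theta r^2$.*

*Proof.* By the randomized conditional quantile transform, we may assume $\Lambda_i\le\bar\Lambda_i$, where $\bar\Lambda_i$ is sub-Gaussian and independent of $x_i$. Introduce independent random signs $\zeta_i$. Given the $\bar\Lambda_i$, the increments of $n^{-1}\sum_i\zeta_iA(Z_i,g(x_i))$ have sub-Gaussian norm at most
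$$Cn^{-1/2}(P_n\bar\Lambda^2)^{1/2}\|g-g'\|_{\rm sg}.$$
Symmetrization, Dudley's inequality and B(b) give, for $\eta\le1$,
$$\Big(\mathbb E\sup_{\|g-g'\|_{\rm sg}\le\eta r}|\nu[A(g)-A(g')]|^2\Big)^{1/2}\le C\eta^{1-\gamma/2}r^2.\tag{9}$$
Taking $\eta=\rho^{1/8}$ proves (i).

We have $\log\mathbb Ee^{X-\mathbb EX}\le\mathbb E[X^2e^{|X|}]$ for any integrable $X$. A Chernoff bound and a union bound thus give, for finite $\mathcal N\subset\mathcal G$ and $t>0$,
$$\Big(\mathbb E\max_{\mathcal N}|\nu A(g)|^2\Big)^{1/2}\le\frac tn(3+\log|\mathcal N|)+\frac1t\max_{\mathcal N}P\big[A(g)^2e^{|A(g)|/t}\big].$$
For (ii), take an $r$-net and $t=C_0$, and use (7) and (9). For (iii), take $\mathcal N=\mathcal G_0$ and $t=T$. The first term is bounded by (8), and the second is at most $C\rho^{1/4}r^2$ by (7). Now add (i). ∎

### A.3 Universality of the optimal value

Let $\mathbb G$ be the centered Gaussian process on functions of $x$ with covariance $P[gg']$. Let $J:\mathcal G\to(-\infty,\infty]$ be deterministic, bounded below and finite somewhere. For a multiplier $a$ and a function $0\le\sigma(x)\le C$, define
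$$M_J(a)=\mathbb E\sup_{\mathcal G}\{\nu[ag]-J(g)\},\qquad\Gamma_J(\sigma)=\mathbb E\sup_{\mathcal G}\{n^{-1/2}\mathbb G(\sigma g)-J(g)\}.$$
Put $\sigma_a(x)=\mathbb E[a^2\mid x]^{1/2}$.

**Lemma A.2.** *The following hold with constants independent of $J$.*

*(i) $M_J(a)\le\Gamma_J(\sigma_a)+C\theta r^2$.*

*(ii) If $\sup_{\mathcal G}|P[ag]|\le Cr^2$, then also $M_J(a)\ge\Gamma_J(\sigma_a)-C\theta r^2$.*

*(iii) If $\sigma'\le\sigma+b$ for a constant $b\ge0$, then $\Gamma_J(\sigma')\le\Gamma_J(\sigma)+Cbr^2$.*

*Proof.* By Lemma A.1(i), and Dudley's inequality for $\mathbb G$, replacing $g$ by $\pi g$ in the two processes costs $C\theta r^2$. The suprema then become maxima over $\mathcal G_0$, with $J$ replaced by $J_0(g_0)=\inf\{J(g):\pi g=g_0\}$. Define
$$F(v)=\frac Tn\log\sum_{g\in\mathcal G_0}\exp\Big(\frac{v(g)-nJ_0(g)}T\Big).$$
By (8), $F(v)$ is within $C\theta r^2$ of $\max_g\{v(g)/n-J_0(g)\}$. It remains to compare $\mathbb EF(\sum_iU_i)$ and $\mathbb EF(\sum_iU_i')$. Here $U_i(g)=a_ig(x_i)-P[ag]$, and the $U_i'$ are independent copies of $\mathbb G(\sigma_ag)$.

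Replace one summand at a time. Let $v$ be the sum of the others, and let $\langle\cdot\rangle$ be the average over $g\in\mathcal G_0$ with probabilities proportional to the terms in $F(v)$. These probabilities are independent of $U\in\{U_i,U_i'\}$, and
$$F(v+U)-F(v)=\frac Tn\log\langle e^{U/T}\rangle.$$
For $s\in[0,1]$, the third derivative of $\log\langle e^{sX}\rangle$ is a third central moment under the tilted measure. Its absolute value is at most
$$8\,\frac{\langle|X|^3e^{|X|}\rangle}{\langle e^{-|X|}\rangle}\le8\langle|X|^3e^{|X|}\rangle\langle e^{|X|}\rangle\le8\langle|X|^3e^{2|X|}\rangle,$$
by Jensen's inequality and Chebyshev's association inequality.

For both choices of $U$ we have $\mathbb E[|U(g)|^3e^{2|U(g)|/T}]\le C\rho r^2$. This follows from (7) for $U_i$, and from the variance bound $Cr^2$ for $U_i'$. Since $U$ is centered, Taylor's theorem gives
$$\mathbb E[F(v+U)-F(v)\mid v]=\frac1{4nT}\big\langle\mathbb E(U(g)-U(g'))^2\big\rangle+O\Big(\frac{\rho r^2}{nT^2}\Big),$$
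where $g,g'$ are averaged independently. The remainders sum to $O(\sqrt\rho\,r^2)$.

The second moment for $U_i'$ exceeds that for $U_i$ by exactly $(P[a(g-g')])^2\ge0$. This proves (i). Under the hypothesis of (ii), the total excess is $O(r^4/T)=O(\theta r^2)$, which proves (ii).

For (iii), the process $\mathbb G((\sigma+b)g)$ has the law of $\mathbb G(\sigma'g)$ plus an independent centered Gaussian process. Jensen's inequality gives $\Gamma_J(\sigma')\le\Gamma_J(\sigma+b)$. The latter is at most $\Gamma_J(\sigma)+bn^{-1/2}\mathbb E\sup_{\mathcal G}|\mathbb G(g)|$. An $r$-net and Dudley's inequality bound the last term by $Cbr^2$. ∎

### A.4 Orthogonality for minimizers

From now on, set
$$a=w\psi,\qquad J(g)=\Omega(f_\circ+g)/n-P[w\xi(g)].$$
On $\mathcal E$, the function $\hat g$ maximizes $\nu[ag]+\nu[w\chi(g)]-J(g)$ over $\mathcal G$. Consequently, for any process $Y$ with $\|Y\|_*\le Cr^2$,
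$$\mathbb E\sup_{\mathcal G}\{\nu[ag]-J(g)+Y(g)\}\ge M_J(a)+\bar{\mathbb E}\,Y(\hat g)-C\theta r^2.\tag{10}$$
To see this, evaluate the supremum at $\hat g$ on $\mathcal E$ and use Lemma A.1(iii). Off $\mathcal E$, adding $Y$ lowers the supremum by at most $\sup|Y|$. This costs at most $r^3\|Y\|_*$ in expectation.

**Lemma A.3 (Orthogonality).** *If $m$ is a multiplier with $\mathbb E[ma\mid x]\le0$, then $\bar{\mathbb E}\,\nu[m\hat g]\le C\Delta$. If $\mathbb E[ma\mid x]=0$, then $|\bar{\mathbb E}\,\nu[m\hat g]|\le C\Delta$.*

*Proof.* Let $h=\sqrt\theta$. We have $\sigma_{a+hm}^2\le\sigma_a^2+Ch^2$. Also $\sigma_a\ge c$, because $|\psi|\ge1/K$ and $\mathbb Ew^2\ge1/3$. Hence $\sigma_{a+hm}\le\sigma_a+Ch^2$. Lemma A.2 and (6) give
$$M_J(a+hm)\le M_J(a)+C(\theta+h^2)r^2.$$
By (10) with $Y(g)=h\nu[mg]$, the left side is at least $M_J(a)+h\bar{\mathbb E}\,\nu[m\hat g]-C\theta r^2$. Dividing by $h$ proves the first claim. Applying it to $\pm m$ proves the second. ∎

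### A.5 Integrating an approximate subgradient

**Lemma A.4.** *Let $W$ and $B$ be measurable functions on an interval of length at most 1, with $|B|\le Cr^2$. Suppose that for all $s,t$,*
$$W(t)\ge W(s)+(t-s)B(s)-C\big((t-s)^2+\theta\big)r^2.$$
*Then $W(t)-W(s)=\int_s^tB+O(\Delta)$ for all $s<t$.*

*Proof.* The hypothesis implies $|W(t)-W(s)|\le C(|t-s|+\theta)r^2$. This settles the case $t-s\le h:=\sqrt\theta$. Otherwise, integrate the hypothesis for the pair $(u,u+h)$ over $u\in[s,t-h]$ and divide by $h$:
$$\frac1h\int_{t-h}^tW-\frac1h\int_s^{s+h}W\ge\int_s^{t-h}B-C\Delta.$$
The left side is $W(t)-W(s)+O(\Delta)$, and the right side is $\int_s^tB+O(\Delta)$. The pairs $(u,u-h)$ give the reverse inequality. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 1

By (5), $\mathrm{df}/n=\mathbb E\,\nu[S\hat g]$. By definition, $\mathrm{Gap}=\mathbb E\,\nu[w\xi(\hat g)]$. Assumption B(c) and Cauchy–Schwarz show that $\mathcal E^c$ contributes $O(r^3)$ to each. With Lemma A.1(iii), we obtain
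$$\mathrm{df}/n=\bar{\mathbb E}\,\nu[S\hat g]+O(r^3),\qquad\mathrm{Gap}=\bar{\mathbb E}\,\nu[a\hat g]+O(\theta r^2).\tag{11}$$
Part (a) follows from Lemma A.1(ii).

For (b), apply Lemma A.3 to $m=-a$ and to $m=\phi_-a-S$. For the second choice,
$$\mathbb E[ma\mid x]\le\phi_-\mathbb Ew^2-\phi_\circ(x)\,\mathbb Ew\le0.$$
For (c), use $m=S-\phi_\circ\psi/(\alpha(1-\alpha))$, which satisfies $\mathbb E[m\psi\mid x]=0$.

For (d), optimality gives $P_n[w\xi(\hat g)]\ge0$, while $-P[w\xi(\hat g)]=(\mathbb Ew)(R(\hat f)-R(f_\circ))$ and $\mathbb Ew\ge1/2$. ∎

### B.2 The exact identity

For $\delta>0$, put $\omega(w)=\delta^{-1}(1-\delta w)\mathbf 1\{w<1\}$. Since $\mathbb P(w>u)=1-\delta u$ on $[0,1)$, every nonnegative function $H$ satisfies
$$\mathbb E\int_0^wH(u)\,du=\mathbb E[\omega(w)H(w)].\tag{12}$$
In particular, $\mathbb E\omega=\mathbb Ew$ and $\mathbb E[\omega w]=\frac12\mathbb Ew^2$.

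**Lemma B.1.** $(\mathbb Ew)(\alpha-\mathrm{Cvg})=\mathbb E\,\nu[\omega S\,\xi(\hat g)]$.

*Proof.* Let $V$ be the optimal value of (1). It is Lipschitz in $(y_1,\dots,y_n)$ and invariant under a common shift of the labels. The labels have a joint density given the inputs and weights, so $\sum_i\partial_{y_i}V=0$ almost surely.

Let $D_i=V-V|_{w_i=0}$. The subtracted term does not depend on $y_i$, so (5) gives $\mathbb E\,\partial_{y_i}V=\mathbb E[S_iD_i]$.

As a function of $w_i\in[0,1]$, the value $V$ is a finite-valued infimum of nondecreasing affine functions. It is therefore concave, nondecreasing and continuous, and $D_i$ is the integral of its derivative from $0$ to $w_i$. At each interior point of differentiability, this derivative equals $\ell(y_i-\hat f(x_i))$ for every minimizer $\hat f$. Applying (12) conditionally on everything except $w_i$ yields
$$\mathbb E[S_iD_i]=\mathbb E\big[\omega(w_i)S_i\,\ell(y_i-\hat f(x_i))\big].$$
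The same computation with $|S_i|$ justifies integrability, by Assumption B(c) and Lemma A.1(ii). Summing over $i$ gives
$$\mathbb E\,P_n\big[\omega S\,\ell(y-\hat f(x))\big]=0.$$

On the other hand, (5) gives $P[\omega S\,\ell(y-f(x))]=(\mathbb Ew)(\alpha-\mathrm{Coverage}(f))$ for every $f\in L_2$. Hence
$$(\mathbb Ew)(\alpha-\mathrm{Cvg})=-\mathbb E\,\nu\big[\omega S\,\ell(y-\hat f(x))\big].$$
Adding $\mathbb E\,\nu[\omega S\,\ell(\varepsilon)]=0$ completes the proof. ∎

### B.3 Proof of Theorem 1

We have $0\le\delta\omega\le1$. Lemma B.1, Assumption B(c) and Lemma A.1(iii) therefore give
$$(\mathbb Ew)(\alpha-\mathrm{Cvg})=\bar{\mathbb E}\,\nu[\omega S\psi\,\hat g]+O(\theta r^2/\delta).$$
Put $\lambda=(\alpha-\frac12)\mathbb Ew^2/\mathbb Ew$, and consider the multiplier $m=\delta(\omega S\psi-\lambda S)$. By (4) and (5), $\mathbb E[S\psi^2\mid x]=(2\alpha-1)\phi_\circ(x)$. Thus
$$\mathbb E[ma\mid x]=\delta\Big(\tfrac12\mathbb Ew^2\,(2\alpha-1)-\lambda\,\mathbb Ew\Big)\phi_\circ(x)=0.$$
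Lemma A.3 and (11) now give
$$(\mathbb Ew)(\alpha-\mathrm{Cvg})=\lambda\,\mathrm{df}/n+O(\Delta/\delta),$$
which is the first claim. The second follows from $\mathbb Ew^2/(\mathbb Ew)^2=1+O(\delta)$ and Proposition 1(a). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

We add a subscript $\alpha$ where needed. Put $\phi_\alpha=\phi(z_\alpha)$ and $\sigma_\alpha=\sqrt{\alpha(1-\alpha)}$. Shift invariance gives $\Omega(q_\alpha+g)=\Omega(\mu+g)$. Define
$$Q(\alpha)=\sup_{g\in\mathcal G}\{P_n\xi_\alpha(g)-\Omega(\mu+g)/n\},\qquad W(\alpha)=\mathbb EQ(\alpha).$$
Since $P|g|^3\le C\rho r^2$ on $\mathcal G$, Taylor expansion gives
$$\begin{aligned}P\xi_\alpha(g)&=-\tfrac12\phi_\alpha Pg^2+O(\rho r^2),\\ \mathrm{Coverage}(q_\alpha+g)-\alpha&=\phi_\alpha Pg+\tfrac12\phi'(z_\alpha)Pg^2+O(\rho r^2).\end{aligned}\tag{13}$$

**Step 1. Differentiate the optimal value.** Let $Q^\star\ge Q$ be the same supremum taken over all functions. Then
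$$Q^\star(\alpha)=P_n\ell^\alpha(z-z_\alpha)-V(\alpha)/n,$$
where the optimal value $V(\alpha)$ of (1) is concave in $\alpha$. Since $\partial_\alpha\ell^\alpha(t)=t$, we have $V'(\alpha)=\sum_i(y_i-\hat f(x_i))$ wherever the derivative exists. So, for almost every $\alpha$,
$$(Q^\star)'(\alpha)=P_n\hat g-P_n\psi_\alpha/\phi_\alpha.$$

The function $Q$ is Lipschitz with constant $C+\sup_{\mathcal G}P_n|g|$. This constant is bounded in $L_2$ by Lemma A.1(ii). On $\mathcal E_\alpha$ we have $Q=Q^\star$, so their derivatives agree whenever both exist. Using $\mathbb E\psi_\alpha=0$ and $\mathbb P(\mathcal E_\alpha^c)\le r^6$, we get
$$\mathbb EQ'(\alpha)=\bar{\mathbb E}P_n\hat g+O(r^3).$$
Lemma A.3 with $m=1$ lets us replace $P_n$ by $P$. By Fubini's theorem, for $s<t$ in $I$,
$$W(t)-W(s)=\int_s^t\bar{\mathbb E}\,P\hat g_\alpha\,d\alpha+O(\Delta).\tag{14}$$

**Step 2. Compute the increment by universality.** The multipliers $\psi_t$ and $(\sigma_t/\sigma_s)\psi_s$ are conditionally centered and have the same conditional variance. Lemmas A.1(iii) and A.2 give
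$$W(t)=M_{J_t}\big((\sigma_t/\sigma_s)\psi_s\big)+O(\theta r^2),\qquad W(s)=M_{J_s}(\psi_s)+O(\theta r^2).$$
Apply (10) at level $s$ with
$$Y(g)=(\sigma_t/\sigma_s-1)\,\nu[\psi_sg]+P\xi_t(g)-P\xi_s(g).$$
The functions $\sigma_\alpha$ and $\phi_\alpha$ have bounded second derivatives, and
$$\frac{d\log\sigma_\alpha}{d\alpha}=-\frac{\alpha-1/2}{\alpha(1-\alpha)},\qquad\frac{d\phi_\alpha}{d\alpha}=\frac{\phi'(z_\alpha)}{\phi_\alpha}.$$
By (11) and (13), the hypothesis of Lemma A.4 holds with
$$B(\alpha)=-\frac{\alpha-1/2}{\alpha(1-\alpha)}\mathrm{Gap}(\alpha)-\frac{\phi'(z_\alpha)}{2\phi_\alpha}\,\bar{\mathbb E}P\hat g_\alpha^2.$$
Hence $W(t)-W(s)=\int_s^tB+O(\Delta)$.

**Step 3. Equate the two expressions.** Combine Step 2 with (14) and the second line of (13). The terms containing $\phi'$ cancel, leaving
$$\int_s^t\frac{\alpha-\mathrm{Cvg}(\alpha)}{\phi_\alpha}\,d\alpha=\int_s^t\frac{\alpha-1/2}{\alpha(1-\alpha)}\,\mathrm{Gap}(\alpha)\,d\alpha+O(\Delta).$$
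Let $H(\alpha)$ be the integrand in Theorem 2. Proposition 1(c) shows that $\int_s^tH(\alpha)/\phi_\alpha\,d\alpha=O(\Delta)$ uniformly in $s,t\in I$. Since $\phi_\alpha$ and its derivative are bounded, integration by parts gives $\int_IH=O(\Delta)$. ∎

### C.2 Proof of Theorem 3

Use nested samples. Let $\sum_N$ run over $n\le N<n+L$, and put $G=\sum_N\mathrm{Gap}_N$. Write $\mathbf 1_+=\mathbf 1\{\varepsilon>0\}$ and $\mathbf 1_-=1-\mathbf 1_+$. Define
$$\begin{gathered}Q_N=\sup_{g\in\mathcal G}\Big\{\sum_{i\le N}\xi(Z_i,g(x_i))-\Omega(q_\alpha+g)\Big\},\qquad v_N=Q_{N+1}-Q_N,\\ u_N=\big(v_N-\xi(Z_{N+1},\hat g_N(x_{N+1}))\big)\mathbf 1_{\mathcal E_N}.\end{gathered}$$
Then $|v_N|\le\rho$ and $u_N\ge0$. In expectations involving $u_N$ or $v_N$, the variables $x,\varepsilon,S,\psi$ refer to observation $N+1$. The symbol $\bar{\mathbb E}$ refers to the sample size of the fit appearing inside it.

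**Step 1. Express coverage through $u_N$.** By (5) and symmetry,
$$\mathbb E[Sv_N]=\frac1{N+1}\,\mathbb E\sum_{i\le N+1}\partial_{y_i}Q_{N+1}.$$
Each partial derivative is bounded by 1. On $\mathcal E_{N+1}$, the value $Q_{N+1}$ equals the unrestricted supremum, so their gradients agree almost surely. By shift invariance, the partial derivatives of the unrestricted supremum sum to $\sum_i\psi_i$, which has mean zero. Thus $\mathbb E[Sv_N]=O(r^6)$. Since $P[S\xi(g)]=\mathrm{Coverage}(q_\alpha+g)-\alpha$, we obtain
$$\alpha-\mathrm{Cvg}_N=\mathbb E[Su_N]+O(r^6).$$

Fix the first $N$ observations and $x_{N+1}$. Because $|g|\le\rho$ on $\mathcal G$, the variable $u_N$ takes one value $u^+$ on $\{\varepsilon>\rho\}$ and one value $u^-$ on $\{\varepsilon<-\rho\}$. We always have
$$\xi(Z,t)-\xi(Z,t')\le\max\{\alpha(t-t'),(\alpha-1)(t-t')\},$$
so $0\le u_N\le\max(u^+,u^-)$. It follows that
$$|u_N-u^+\mathbf 1_+-u^-\mathbf 1_-|\le(u^++u^-)\mathbf 1\{|\varepsilon|\le\rho\}.$$

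Given $x$, the variable $\alpha(1-\alpha)S-\phi_\circ(x)\psi$ is orthogonal to both $\mathbf 1_+$ and $\mathbf 1_-$. Each of the events $\{\varepsilon>\rho\}$ and $\{\varepsilon<-\rho\}$ has conditional probability at least $(1-\alpha)/2$, so $\mathbb E(u^++u^-)\le C\,\mathbb Eu_N$. Conditional Cauchy–Schwarz now gives
$$\alpha(1-\alpha)(\alpha-\mathrm{Cvg}_N)=\mathbb E[\phi_\circ(x)\,\psi\,u_N]+O(\sqrt\rho\,\mathbb Eu_N+r^6).\tag{15}$$

**Step 2. Compute the mean of $u_N$.** Let $N,N'\in[n,2n]$. By Lemmas A.1(iii) and A.2,
$$\mathbb EQ_{N'}=\mathbb E\sup_{\mathcal G}\Big\{\sqrt{N'/N}\sum_{i\le N}\psi_ig(x_i)+N'P\xi(g)-\Omega(q_\alpha+g)\Big\}+O(n\theta r^2).$$
Indeed, both sides are approximated by the same Gaussian problem, with noise $\sqrt{N'\alpha(1-\alpha)}\,\mathbb G(g)$. Apply (10) at sample size $N$, and use (11) to get
$$\mathbb EQ_{N'}\ge\mathbb EQ_N+(N'-N)B_N-C\Big(\frac{(N'-N)^2}n+n\theta\Big)r^2,$$
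where $B_N=\frac12\mathrm{Gap}_N+\bar{\mathbb E}P\xi(\hat g_N)$.

Since $1/n\le\theta$, Lemma A.4 applies to $W(s)=\mathbb EQ_{\lfloor ns\rfloor}/n$ on $[1,2]$. It gives $\sum_N\mathbb Ev_N=\sum_NB_N+O(n\Delta)$. Hence
$$\sum_N\mathbb Eu_N=\tfrac12G+O(n\Delta).\tag{16}$$

**Step 3. Bound the contribution of negative residuals.** On $\mathcal E_{N+1}$, deleting observation $i$ lowers $Q_{N+1}$ by at most $\xi(Z_i,\hat g_{N+1}(x_i))$. Put $\tau_N=\bar{\mathbb E}P[\mathbf 1_-\xi(\hat g_N)]$, so that $|\tau_N|\le r$. Averaging over $i$ gives
$$\mathbb E[\mathbf 1_-u_N]\le\bar{\mathbb E}\,(P_{N+1}-P)[\mathbf 1_-\xi(\hat g_{N+1})]+\tau_{N+1}-\tau_N+O(r^6).$$
The multiplier $m=\mathbf 1_-\psi-(1-\alpha)\psi$ satisfies $\mathbb E[m\psi\mid x]=0$. By Lemmas A.1(iii) and A.3, the first term on the right is $(1-\alpha)\mathrm{Gap}_{N+1}+O(\Delta)$.

Sum over $N$. Telescoping and shifting the index cost $O(r)$, and $r\le nr^3\le n\Delta$. Therefore
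$$\sum_N\mathbb E[\mathbf 1_-u_N]\le(1-\alpha)G+O(n\Delta).\tag{17}$$

**Step 4. Combine the bounds.** Let $U_\pm=\sum_N\mathbb E[\mathbf 1_\pm u_N]\ge0$. Up to errors $O(n\Delta)$, equations (16) and (17) give
$$(\alpha-\tfrac12)G\le U_+\le\tfrac12G,\qquad U_-\le(1-\alpha)G.$$
The remainders in (15) sum to $O(n\Delta)$, by (16) and Proposition 1(a). The sum of its main terms lies between $\alpha\phi_-U_+-(1-\alpha)\phi_+U_-$ and $\alpha\phi_+U_+$. Dividing by $L$ proves the first claim.

Inequality (3) follows from Proposition 1(c) and the identity $\alpha(\alpha-\frac12)-(1-\alpha)^2=\frac{3\alpha}2-1$. ∎

## D Proof of Corollary 1

Take $\mathcal G=\{g\in\mathcal F-q_\alpha:\|g\|_2\le C_1r_n\}$, with $C_1$ large. With additive noise this set does not depend on $\alpha$, as Theorem 2 requires. We give the argument for sample size $n$. It is the same for sizes up to $2n$. The density bounds imply
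$$c\,P\min(g^2,1)\le-P[w\xi(g)]\le K\,Pg^2,\tag{18}$$
and the same inequalities hold with $w=1$. This gives the risk condition in B(a).

**Entropy and spikes.** A network is $n^{CD}$-Lipschitz in its parameters, uniformly over inputs, by induction over the layers (compare [19]). Its sup-norm entropy at scale $u\le1$ is thus at most $Cp(D\log n+\log(1/u))$. The Hölder ball has entropy at most $Cu^{-d/s}$ [13]. In either setting, the functions in $\mathcal F-q_\alpha$ bounded by a fixed constant have sup-norm entropy at most $Cnr_n^2\eta^{-\gamma}$ at scale $\eta r_n$. Here $\gamma=1$ for networks and $\gamma=d/s$ for smooth functions.

These functions are $C$-Lipschitz. Considering a neighborhood of a maximizer of $|g|$ gives
$$\|g\|_2^2\ge c\min(\|g\|_\infty^{d+2},\|g\|_\infty^2).$$
So B(a), B(b) and the sup-norm bound hold with $r=Cr_n$ and $\rho=Cr_n^{2/(d+2)}$.

For best subset selection, $\mathcal F-q_\alpha$ lies in the cone $\mathcal K$ of affine functions with at most $2k$ nonzero slopes. On this cone, $\|g\|_{\rm sg}\le C\|g\|_2$. The cone is a union of $e^{Ck\log(ed/k)}$ subspaces of dimension at most $2k+1$. Volumetric covering gives B(a) and B(b) with $\gamma=1$ and $r=\rho=Cr_n$. Separability is immediate in all three settings.

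**Localization.** Fix a large constant $A$. We show that $\mathbb P(\mathcal E^c)\le Cn^{-A}$.

In the first two settings, $\hat g$ has bounded oscillation. By optimality in the intercept, the interval $[\min_i\hat g(x_i),\max_i\hat g(x_i)]$ contains a weighted sample $\alpha$-quantile of the $\varepsilon_i$. By Hoeffding's inequality, all such quantiles lie in $[-1,1]$ with probability at least $1-2e^{-cn}$. On that event, $\|\hat g\|_\infty\le C$.

Apply Bernstein's inequality [2] on a sup-norm $r_n$-net of this bounded class, and Dudley's inequality to the remaining increments. Since $nr_n^2\ge\log n$, with probability at least $1-n^{-A}$ we have
$$|\nu[w\xi(g)]|\le C_A(r_n\|g\|_2+r_n^2)$$
throughout the class. Together with $P_n[w\xi(\hat g)]\ge0$ and (18), this gives $\|\hat g\|_2\le C_1r_n$.

For best subset selection, put $t=C_1r_n$. If $\|\hat g\|_2>t$, then concavity of $\xi$ gives a function $g\in\mathcal K$ with $\|g\|_2=t$ and $P_n[w\xi(g)]\ge0$. For small $t$ we have $P\min(g^2,1)\ge Pg^2-Pg^4\ge t^2/2$. By (18), it follows that $\nu[w\xi(g)]\ge ct^2$. But Dudley's inequality bounds this quantity uniformly by $C_Atr_n$, with probability at least $1-n^{-A}$. This is a contradiction when $C_1$ is large.

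It remains to control the moments in B(c). In the first two settings, we always have $\|\hat g\|_\infty\le C+\max_i|\varepsilon_i|$. In the third, the slope of $\hat g$ has norm at most $2n$, and its intercept has absolute value at most
$$\max_i|\varepsilon_i|+2n\sqrt{2k}\max_i\|x_i\|_\infty .$$
Here $k\le n$ and $\log d\le n$. In all cases, $\mathbb E(1+P_n\hat g^2+P\hat g^2)^2\le n^C$. Cauchy–Schwarz proves B(c) for large $A$.

**Size of the degrees of freedom.** The upper bounds follow from Proposition 1(a). For the lower bounds, note that $P[w\xi(\hat g)]\le0$. So on $\mathcal E$,
$$\nu[w\xi(\hat g)]\ge\sup_{\mathcal G}P_n[w\xi(g)].$$
Lemmas A.1 and A.2 and (18) then give, for every $t>0$,
$$\mathrm{Gap}\ge c\,n^{-1/2}\,\mathbb E\sup_{g\in\mathcal G,\ \|g\|_2\le t}\mathbb G(g)-Kt^2-C\Delta.$$
Suppose this Gaussian supremum has mean at least $c't\sqrt M$ at $t=c''\sqrt{M/n}$, with $c''$ small relative to $c'$. Proposition 1(b) then gives
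$$\mathrm{df}/n\ge cM/n-C\Delta.$$
We check the supposition for each row of the table.

1. Constant functions give $M=1$.
2. Three ReLU units represent a hat function of the first input coordinate. Add to $q_\alpha$ a total of $\lfloor k/6\rfloor$ adjacent hats of height $t$, with arbitrary signs. Their slopes are at most $kt\le K/2$, since $k^3\le n$. Optimizing the signs gives $M\asymp k$. For $k<6$, use constants.
3. Use $M\asymp n^{d/(2s+d)}$ disjoint smooth bumps of width $\asymp M^{-1/d}$ and height $t$, with arbitrary signs. Their sum has Hölder norm at most $CtM^{s/d}\le K/2$.
4. Split the coordinates into $\lceil k/2\rceil$ nearly equal blocks. In each block, choose the coordinate whose Gaussian coefficient is largest in absolute value. This gives $M\asymp k\log(ed/k)$.

Finally, $\Delta\le Cr_n^{2+c_1}$ for some $c_1>0$. In every row we have $nr_n^{2+c_1/2}\le CM$. In row 1 this holds because $pD\le n^c$ with $c$ small. In rows 2 and 3, $r_n$ is polynomially small and $nr_n^2\le CM\log n$. In row 4, either $nr_n^2\le CM$ or $r_n^2\le2\log n/n$.

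Hence $\Delta\le Cr_n^{c_1/2}M/n$. For small $r_n$ this gives $\mathrm{df}\ge cM$ and the stated bound on $\Delta$. The last display of the corollary follows from Theorem 1. ∎
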